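\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\W}{\operatorname{W}_2}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{statementU}{Statement U}

\title{A Short Proof of Universality for Injective Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
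We give a short proof of the theorem of Puthawala, Lassas, Dokmani\'c and de Hoop that injective flows approximate measures on differentiably embedded manifolds in Wasserstein distance. We discretize the target, sort its atoms along one direction, and write down a single triangular diffeomorphism. The argument uses no differential topology and no condition on dimensions, and only the last flow has to be expressive. The theorem also has an abstract case, phrased through the manifold embedding property. That case is false as printed, and we replace it by a necessary and sufficient condition. Finally, we prove the accompanying extension theorem, originally stated for $m\ge 3n+1$, in every codimension from two explicit perturbations of the identity.
\end{abstract}

\section{Introduction}

An injective flow generates high-dimensional samples from a low-dimensional latent variable by alternating invertible networks with layers that raise the dimension \citep{brehmer,kothari}. Its output distribution lies on a manifold, and one would like to know which distributions can be approximated in this way.

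\citet{pldh} proved a universality theorem for these networks by fitting first the manifold and then the measure on it. Fitting the manifold is a topological problem, and it accounts for most of their proof. In this work we fit the measure directly.

\subsection{Prior Work}

The proof of \citet{pldh} extends an embedding $\R^n\to\R^m$ to a diffeomorphism of $\R^m$, using Whitney projections and the clean trick. This requires $m\ge 3n+1$, a condition that is kept in \citet{rich}. On a disc, extendability in every codimension is a classical theorem of \citet{palais}, which \citet[Lemma 15]{hwang} applied to narrow networks. Quoting it would shorten the original proof, but the topological work would then sit inside the citation.

For generators that need not be invertible there is an elementary method: replace the target by finitely many atoms, and send consecutive intervals of a scalar variable to those atoms. It is used by \citet{yang} for ReLU networks and by \citet{furuya} for measure-dependent maps, and we borrow it. We also use the known fact that an atomless measure has an atomless linear projection \citep{holzmuller,vauthier}.

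For invertible maps, the closest result is \citet[Proposition 3.1]{alvarez}. It implies that, in dimension at least two, finite compositions of flow maps of Lipschitz vector fields carry an atomless measure arbitrarily close to any target in Wasserstein distance. The existence of an invertible approximate transport is therefore known. We do not use their result, since we obtain such a transport from a closed formula.

\subsection{Our Contribution}

Our main observation is that the interval method becomes invertible if the atoms are \emph{sorted along the direction in which the source is cut}. Adding any positive multiple of the identity to the smoothed step map then gives a diffeomorphism. This proves case (ii) of the universality theorem \citep[Theorem 2]{pldh} in full, and removes most of its hypotheses (Section~\ref{sec:univ}).

Case (i) of that theorem cannot be proved as printed, and we give two counterexamples. We prove an exact criterion in its place and verify it for both classes of embeddings to which \citet{pldh} apply their theory (Section~\ref{sec:mep}). So that their geometric conclusions are also recovered, we give an independent short proof of their extension theorem \citep[Theorem 1]{pldh} (Section~\ref{sec:ext}).

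\section{Architectures Considered}

Fix dimensions $n=n_0<n_1<\dots<n_L=m$. Let $\cR_\ell$ be a non-empty family of injective Lipschitz maps $\R^{n_{\ell-1}}\to\R^{n_\ell}$, and let $\cT_\ell$ be a non-empty family of Lipschitz bijections of $\R^{n_\ell}$. Composing families elementwise, we put
\[
\cE_\ell=\cT_\ell\circ\cR_\ell,\qquad
\cG=\cE_L\circ\dots\circ\cE_1,\qquad
\cN=\cG\circ\cT_0 .
\]
The members of $\cN$ are the injective flows. Three kinds of expressivity occur in \citet{pldh}.

\begin{definition}[Expressivity of Layers]\label{def:expr}\leavevmode
\begin{enumerate}
\item[(a)] A family is \emph{dense in $\Diff^k(\R^d)$} if it approximates every $C^k$ diffeomorphism of $\R^d$ uniformly on compact sets. Density in a finer topology implies this.
\item[(b)] $\cT_0$ is \emph{distributionally universal} if for all $\alpha,\beta\in\cP(\R^n)$ with $\alpha$ absolutely continuous there are $T_i\in\cT_0$ with $(T_i)_\#\alpha\to\beta$ weakly.
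\item[(c)] A family $\cE$ has the \emph{manifold embedding property} (MEP) with respect to a family $\cF$ of embeddings if, for all $F\in\cF$, non-empty compact $C$ and $\epsilon>0$, there are $E\in\cE$, a compact set $C'$ and an embedding $F(C)\to E(C')$ that moves each point by less than $\epsilon$.
\end{enumerate}
\end{definition}

In this notation their universality theorem reads as follows.

\begin{statementU}
Let $K\subset\R^n$ be compact and let $\mu\in\cP(K)$ be absolutely continuous. Suppose that each $\cR_\ell$ contains a linear map, that $\cT_0$ is distributionally universal, and that one of the following holds.
\begin{enumerate}
\item[(i)] $f\in\cF_L\circ\dots\circ\cF_1$, where $\cF_\ell$ is a family of embeddings $\R^{n_{\ell-1}}\to\R^{n_\ell}$ with respect to which $\cE_\ell$ has the MEP.
\item[(ii)] $f\colon\R^n\to\R^m$ is a $C^1$ embedding and, for $\ell=1,\dots,L$, we have $n_\ell\ge3n_{\ell-1}+1$ and $\cT_\ell$ is dense in $\Diff^2(\R^{n_\ell})$.
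\end{enumerate}
Then there are $E_i\in\cN$ with $\W(f_\#\mu,(E_i)_\#\mu)\to0$.
\end{statementU}

\section{Main Results}

\subsection{Universality}\label{sec:univ}

We freeze every layer before the last flow and call their composition $J$.

\begin{theorem}\label{thm:main}
Let $K\subset\R^n$ be compact, let $\mu\in\cP(K)$ be atomless, and let $J\colon K\to\R^m$ be continuous and injective. Let $\cT\subset C(\R^m,\R^m)$ be dense in $\Diff^\infty(\R^m)$. Then for every $\nu\in\cP_2(\R^m)$,
\[
\inf_{T\in\cT}\W\bigl(\nu,(T\circ J)_\#\mu\bigr)=0 .
\]
\end{theorem}

Appendix~\ref{pf:main} contains the proof. It consists of checking that the map
\begin{equation}\label{eq:phi}
\Phi_\delta(z)=\delta z+y_1+\sum_{j=1}^{N-1}\sigma\Bigl(\frac{u\cdot z-c_j}{\delta}\Bigr)(y_{j+1}-y_j),
\qquad \sigma(t)=\frac1{1+e^{-t}},
\end{equation}
is a diffeomorphism that nearly transports $J_\#\mu$ to $\nu$. Here the $y_j$ are the atoms of a discretization of $\nu$, sorted along a unit vector $u$, and the $c_j$ are quantiles of $J_\#\mu$ in the same direction.

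\begin{corollary}\label{cor:ii}
The conclusion of Statement U holds for every continuous $f$ whenever $\cT_L$ is dense in $\Diff^2(\R^m)$. In particular, case (ii) holds.
\end{corollary}

To see this, choose any member of each earlier family and apply Theorem~\ref{thm:main} to $J=R_L\circ T_{L-1}\circ\dots\circ R_1\circ T_0$ and $\nu=f_\#\mu$. The corollary includes the measure on a knotted ribbon constructed by \citet{pldh}. Knotting prevents its exact representation but not its approximation, as they observed for the uniform measure on the trefoil.

\subsection{Manifold Embedding Property}\label{sec:mep}

Case (i) fails for two independent reasons. The first is that the MEP constrains only ranges, so it need not pass to compositions, contrary to \citet[Lemma 1]{pldh}.

\begin{example}\label{ex:comp}
Let $(n_0,n_1,n_2)=(1,2,3)$. Let $\cT_1,\cT_2$ contain only the identity, and let $\cR_1,\cR_2$ contain only zero padding. Put $\cF_1=\cE_1$ and $\cF_2=\{(s,t)\mapsto(t,s,0)\}$. The maps in $\cE_\ell$ and $\cF_\ell$ are linear with the same range, so (i) holds with $f(x)=(0,x,0)$. Every network, however, takes values in the first axis. If $\mu$ is uniform on $[1,2]$, then $\W(f_\#\mu,E_\#\mu)\ge1$ for all $E\in\cN$, whatever $\cT_0$ is.
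\end{example}

The second reason is that weak convergence does not control second moments.

\begin{example}\label{ex:tail}
Let $L=1$, let $f\colon\R^2\to\R^3$ be zero padding, and put $\cR_1=\cF_1=\{f\}$ and $\cT_1=\{I\}$. Let $\mu$ be uniform on the unit disc, and let $\cT_0$ consist of all Lipschitz bijections $T$ of $\R^2$ with $\|T\|_{L^2(\mu)}\ge2$. Then $\cT_0$ is distributionally universal and (i) holds, but $\W(f_\#\mu,E_\#\mu)\ge1$ for all $E\in\cN$.
\end{example}

We verify this in Appendix~\ref{pf:tail}. Call $\cT_0$ \emph{$\W$-universal} if, for the given $\mu$, every compactly supported $\beta\in\cP(\R^n)$ is a $\W$-limit of measures $T_\#\mu$ with $T\in\cT_0$. This is the property that the original proof uses.\footnote{It is used there for absolutely continuous $\beta$, which is equivalent by mollification.} The following notion takes the place of the MEP.

\begin{definition}[Reaching a Set]
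A family $\cH$ of maps \emph{reaches} a set $S$ if, for any finitely many $y_1,\dots,y_N\in S$ and any $\epsilon>0$, there are one map $H\in\cH$ and points $x_j$ with $|H(x_j)-y_j|<\epsilon$ for all $j$.
\end{definition}

\begin{theorem}\label{thm:crit}
Let $\mu\in\cP(K)$ be absolutely continuous and let $\nu\in\cP_2(\R^m)$. Suppose that $\cT_0$ is distributionally universal (respectively, $\W$-universal). There are $E_i\in\cN$ with $(E_i)_\#\mu\to\nu$ weakly (respectively, in $\W$) if and only if $\cG$ reaches $\supp\nu$.
\end{theorem}

\begin{corollary}[Corrected Case (i)]\label{cor:i}
Let $\mu$ and $\cT_0$ be as in Theorem~\ref{thm:crit}. Assume that either
\begin{enumerate}
\item[(a)] $\cG$ has the MEP with respect to a family containing $f$, or
\item[(b)] condition (i) holds, and $\Diff^\infty(\R^{n_\ell})\circ\cF_\ell\subset\cF_\ell$ for $1\le\ell<L$.
\end{enumerate}
Then there are $E_i\in\cN$ with $(E_i)_\#\mu\to f_\#\mu$ weakly (respectively, in $\W$).
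\end{corollary}

Both results are proved in Appendix~\ref{pf:crit}. Condition (a) is the only use that the original proof makes of (i). The invariance in (b) is vacuous when $L=1$. It also holds for the class of all embeddings and for the class of extendable embeddings, which are the two classes singled out by \citet{pldh}.

\subsection{Extendable Embeddings}\label{sec:ext}

An embedding is \emph{extendable} if it is an injective linear map followed by a diffeomorphism of $\R^m$. Theorem 1 of \citet{pldh} says that, for $m\ge3n+1$, a $C^k$ embedding agrees on each compact set with a $C^k$ extendable one. The results above do not need this, but it too has a short proof, which gives the dimension-free form due to \citet{palais}.

\begin{theorem}\label{thm:ext}
Let $m\ge n$ and $k\ge1$. Let $f\colon\R^n\to\R^m$ be an injective $C^k$ immersion, and put $A=df_0$. For every compact $K\subset\R^n$ there is $\Psi\in\Diff^k(\R^m)$ with $f=\Psi\circ A$ on $K$.
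\end{theorem}

\begin{corollary}\label{cor:unif}
Suppose that, for $\ell=1,\dots,L$, the family $\cR_\ell$ contains a linear map and $\cT_\ell$ is dense in $\Diff^2(\R^{n_\ell})$. Then $\cG$ approximates every $C^1$ embedding $\R^n\to\R^m$ uniformly on compact sets.
\end{corollary}

The proofs are in Appendix~\ref{pf:ext}. As in the original proof, $f$ is defined on all of $\R^n$. If it is given only near $K$ it may be knotted, and some condition on dimensions is needed. Appendix~\ref{pf:local} shows that $m\ge2n+1$ suffices.

\section{Conclusion}

Wasserstein universality of injective flows follows from one explicit diffeomorphism placed in the last layer. If the first flow is the universal one, the remaining layers need only pass near finite subsets of the target's support. Neither argument depends on the topology of that support. Like the original theorem, these results are qualitative and give no uniform bound on the Lipschitz constants of the networks or their inverses.

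\appendix

\section{Summary of Notation}

We write $|\cdot|$ for the Euclidean norm, $I$ for the identity, and $g_\#\mu$ for the pushforward of $\mu$ by $g$. The Borel probability measures on $X$ form $\cP(X)$, and those with finite second moment form $\cP_2(X)$. The Wasserstein distance $\W(\alpha,\beta)$ is the infimum of $\|X-Y\|_{L^2}$ over random vectors $X,Y$ with laws $\alpha,\beta$. It is a metric on $\cP_2$, and convergence in it implies weak convergence.

\section{Detailed Comparison to Prior Work}

The original proof of case (ii) uses $n$ generic projections, the clean trick, smoothing of $C^1$ diffeomorphisms, inequalities for the embedding gap, a composition lemma for the MEP, Prokhorov's theorem, mollification of measures, and universality of $\cT_0$. The proof in Appendix~\ref{pf:main} replaces all of these by Eqn.~\ref{eq:phi}, Fubini's theorem and bounded convergence.

Each part of Eqn.~\ref{eq:phi} has a precedent. Without the term $\delta z$ and the sorting, it is a smoothed step map of the kind used by \citet{yang} and \citet{furuya}. Its algebraic form is that of a planar flow \citep{rezende} with several parallel units. Matching one coordinate monotonically is the first step of triangular transport \citep{rosenblatt}. Suppressing an input by a small invertible scaling appears in \citet{koehler}. Our contribution is to combine these in one map that works for a singular source.

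In Appendix~\ref{pf:ext}, shrinking a disc until the embedding is almost linear is the classical idea behind the disc theorem, and moving between nearby embeddings by a diffeomorphism close to the identity goes back at least to \citet{palaislocal}. We shrink by iterating one explicit map. This avoids the isotopy extension theorem and works unchanged for $k=1$.

\section{Proofs}

\subsection{The Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
\emph{Discretize.} Split the part of $\supp\nu$ in a large ball into finitely many small cells. Collapse each cell to one of its points, and send the rest to a point of $\supp\nu$ fixed in advance. As $\nu\in\cP_2$, this moves $\nu$ arbitrarily little in $\W$. We may therefore assume that $\nu=\sum_{j=1}^Na_j\delta_{y_j}$ with all $a_j>0$.

\emph{Choose a direction.} Let $Z,Z'$ be independent with law $J_\#\mu$. This law is atomless because $J$ is injective, so $Z\ne Z'$ almost surely. A non-zero vector is orthogonal only to a null set of unit vectors. By Fubini's theorem, some unit vector $u$ satisfies $u\cdot Z\ne u\cdot Z'$ almost surely. Hence $u\cdot Z$ has no atoms.

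\emph{Sort and cut.} Number the atoms so that $u\cdot y_1\le\dots\le u\cdot y_N$. Since $u\cdot Z$ has a continuous distribution function, there are $-\infty=c_0<c_1<\dots<c_N=\infty$ such that the event $\{c_{j-1}<u\cdot Z<c_j\}$ has probability $a_j$. Set $Y=y_j$ on this event, so that $Y$ has law $\nu$.

\emph{Transport.} For $0<\delta\le1$ define $\Phi_\delta$ by Eqn.~\ref{eq:phi}, and use orthonormal coordinates with $z_1=u\cdot z$. The first component of $\Phi_\delta$ depends only on $z_1$. By the sorting, its derivative is at least $\delta$, so it is a diffeomorphism of $\R$. For $i>1$, the $i$th component is $\delta z_i$ plus a smooth function of $z_1$. Solving first for $z_1$ and then for the other $z_i$ shows that $\Phi_\delta\in\Diff^\infty(\R^m)$.

As $\delta\to0$ the sum in Eqn.~\ref{eq:phi} telescopes, and $\Phi_\delta(Z)\to Y$ almost surely. The convergence is bounded, because $Z$ lies in the compact set $J(K)$. Choose $T_\delta\in\cT$ with $|T_\delta-\Phi_\delta|\le\delta$ on $J(K)$. Then
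\[
\W\bigl(\nu,(T_\delta\circ J)_\#\mu\bigr)\le\|Y-T_\delta(Z)\|_{L^2}\le\|Y-\Phi_\delta(Z)\|_{L^2}+\delta\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Manifold Embedding Property}

\subsubsection{The Proof of Example \ref{ex:tail}}\label{pf:tail}

\begin{proof}
Comparing both measures with the point mass at the origin gives
\[
\W(f_\#\mu,(f\circ T)_\#\mu)\ge\|T\|_{L^2(\mu)}-\|I\|_{L^2(\mu)}\ge1\qquad(T\in\cT_0).
\]
For universality, let $\alpha\in\cP(\R^2)$ be absolutely continuous. The almost sure convergence in Appendix~\ref{pf:main} does not require $Z$ to be bounded. Since finitely supported measures are weakly dense in $\cP(\R^2)$, so are the measures $\Phi_\#\alpha$, where $\Phi$ ranges over the diffeomorphisms of Eqn.~\ref{eq:phi}. Fix such a $\Phi$. It is Lipschitz, and $|\Phi(z)|\ge\delta|z|-C$ for a constant $C$. The shears
\[
V_i(s,t)=\bigl(s,\ t+\max(0,\,i-i^2|s|)\bigr)
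\]
are Lipschitz bijections. They converge to $I$ off the line $s=0$, while $\|V_i\|_{L^2(\mu)}\to\infty$. Thus $\Phi\circ V_i\in\cT_0$ for large $i$, and $(\Phi\circ V_i)_\#\alpha\to\Phi_\#\alpha$ weakly.
\end{proof}

\subsubsection{The Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor:i}}\label{pf:crit}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Suppose that $\cG$ reaches $\supp\nu$. As in Appendix~\ref{pf:main}, $\nu$ is within $\epsilon$ in $\W$ of a finite sum $\sum a_j\delta_{y_j}$ with $y_j\in\supp\nu$. Choose $G\in\cG$ and $x_j$ with $|G(x_j)-y_j|<\epsilon$, and put $\beta=\sum a_j\delta_{x_j}$. Then $\W(\nu,G_\#\beta)\le2\epsilon$. Take $T_i\in\cT_0$ with $(T_i)_\#\mu\to\beta$ in the assumed sense. Since $G$ is Lipschitz, $(G\circ T_i)_\#\mu\to G_\#\beta$ in the same sense. Both topologies are metrizable and $\epsilon$ is arbitrary, so the required sequence exists.

Conversely, let $(G_i\circ T_i)_\#\mu\to\nu$ weakly and let $y_1,\dots,y_N\in\supp\nu$. The open $\epsilon$-balls about the $y_j$ have positive $\nu$-measure. For large $i$ they all have positive $(G_i\circ T_i)_\#\mu$-measure, so they all meet the range of $G_i$.
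\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:i}]
It suffices to show that $\cG$ reaches $f(K)\supset\supp f_\#\mu$. By Definition~\ref{def:expr}(c), with $C$ a large ball, a family with the MEP with respect to $\cF$ reaches the range of each $F\in\cF$. This settles (a), and in case (b) it shows that $\cE_L$ reaches $f(K)$.

Let $\ell<L$ and $y_1,\dots,y_N\in\R^{n_\ell}$. Apply Theorem~\ref{thm:main} with the uniform measure on a cube as source, any $F\in\cF_\ell$ as $J$, and the target $\frac1N\sum\delta_{y_j}$. It gives $\Phi\in\Diff^\infty(\R^{n_\ell})$ with error less than $\epsilon/\sqrt N$, so the range of $\Phi\circ F$ passes within $\epsilon$ of each $y_j$. As $\Phi\circ F\in\cF_\ell$, the family $\cE_\ell$ reaches this range. Hence $\cE_\ell$ reaches all of $\R^{n_\ell}$.

Finally, suppose that a family $\cH$ of continuous maps on $\R^{n_\ell}$ reaches $f(K)$. Then so does $\cH\circ\cE_\ell$: choose $H$ and the points $x_j$ first, and then a member of $\cE_\ell$ whose range passes close enough to all the $x_j$. Descending induction on $\ell$ completes the proof.
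\end{proof}

\subsection{Extendable Embeddings}

\subsubsection{The Proofs of Theorem \ref{thm:ext} and Corollary \ref{cor:unif}}\label{pf:ext}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We may assume that $f(0)=0$ and that $K$ is a closed ball centered at $0$.

There is a compactly supported $C^k$ map $\rho\colon\R^m\to\R^n$ with $\rho\circ f=I$ on $K$. Indeed, for $x\in K$ choose a linear $P\colon\R^m\to\R^n$ with $P\,df_x$ invertible. Then $P\circ f$ is a $C^k$ diffeomorphism on an open neighborhood $U$ of $x$. The map $(P\circ f|_U)^{-1}\circ P$ inverts $f|_K$ on a neighborhood of $f(x)$ that misses the compact set $f(K\setminus U)$. Patch finitely many of these maps by compactly supported smooth weights that sum to $1$ on $f(K)$. In the same way, take a compactly supported $C^k$ map $\pi$ with $\pi\circ A=I$ on $K$.

For $\lambda,s\in(0,1)$ define
\[
H(z)=z+f(\lambda\rho(z))-f(\rho(z)),\qquad
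G(z)=z+s^{-1}f(s\pi(z))-A\pi(z).
\]
Their differentials satisfy
\[
dH-I=(\lambda\,df_{\lambda\rho}-df_\rho)\,d\rho,\qquad dG-I=(df_{s\pi}-df_0)\,d\pi .
\]
These tend to $0$ uniformly as $\lambda\to1$ and $s\to0$, because $\rho,\pi,d\rho,d\pi$ are bounded and $df$ is continuous. Fix $\lambda$, and then $s=\lambda^N$ with $N$ large, so that both have norm at most $1/2$. By the contraction principle and the inverse function theorem, $H,G\in\Diff^k(\R^m)$.

For $x\in K$ we have $H(f(x))=f(\lambda x)$ and $\lambda x\in K$. Iterating gives
\[
H^N(f(x))=f(sx)=sG(Ax),
\]
so $\Psi=H^{-N}\circ(sG)$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Write $f=\Psi\circ A$ on $K$, and choose a linear $R_\ell\in\cR_\ell$ for each $\ell$. Both $A$ and $R_L\cdots R_1$ are injective, so $A=MR_L\cdots R_1$ for an invertible matrix $M$. Every $C^1$ diffeomorphism of $\R^m$ is a locally uniform limit of $C^2$ diffeomorphisms \citep[Chapter 2, Theorem 2.7]{hirsch}. We may thus let $T_L\to\Psi\circ M$, and $T_\ell\to I$ for $1\le\ell<L$, locally uniformly. Locally uniform convergence of continuous maps is preserved by composition, so $T_L\circ R_L\circ\dots\circ T_1\circ R_1\to f$ uniformly on $K$.
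\end{proof}

\subsubsection{Embeddings Given Only Near $K$}\label{pf:local}

The following version of Whitney's general position argument reduces this case to Theorem~\ref{thm:ext}. It is not used elsewhere.

\begin{lemma}
Let $m\ge2n+1$, and let $f$ be an injective $C^k$ immersion into $\R^m$ of a neighborhood of a compact set $K\subset\R^n$. Then $f|_K$ extends to an injective $C^k$ immersion of $\R^n$.
\end{lemma}

\begin{proof}
After a cutoff, $f$ is $C^k$ on $\R^n$ and is an injective immersion near a compact neighborhood $K'$ of $K$. Replace $f$ by $\theta f+(1-\theta)\tilde f$, where $\theta$ is a smooth cutoff supported in $K'$ and equal to $1$ on $K$, and $\tilde f$ is a close mollification of $f$. The new $f$ is unchanged on $K$ and smooth outside $K'$. It is still an injective immersion on $K'$, since on a compact set this property survives $C^1$-small perturbations.

Choose a smooth $\chi\ge0$ with zero set $K'$. Put $\omega(x)=\chi(x)(x,1)\in\R^{n+1}$ and $F_M=f+M\omega$ for $M\in\R^{m\times(n+1)}$. On $K'$ we have $F_M=f$ and $dF_M=df$. For $x\notin K'$, $y\ne x$ and $v\ne0$, the vectors $\omega(x)-\omega(y)$ and $d\omega_xv$ are non-zero, as one sees by examining the last coordinate first. On these open sets, varying $M$ shows that
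\[
(M,x,y)\mapsto F_M(x)-F_M(y)\qquad\text{and}\qquad(M,x,v)\mapsto d(F_M)_xv
\]
are $C^1$ submersions to $\R^m$. Their zero sets are $C^1$ manifolds of dimension $m(n+1)+2n-m<m(n+1)$, so they project to null sets of matrices. For any $M$ outside these two sets, $F_M$ is an injective immersion.
\end{proof}

\end{document}
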